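# Slight Label Corruption Can Make Diffusion Training Exponentially Faster

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional diffusion models (DMs) have been observed to improve when a few percent of their pre-training labels are wrong. The existing explanation concerns a linear denoiser, and its gain disappears as the dataset grows. We prove that label corruption also has a computational benefit, which persists with unlimited data and can be exponentially large. We consider classes in $\mathbb R^d$ that follow general smooth laws on an unknown low-dimensional subspace, and a nonlinear denoiser whose feature layer is trained by gradient descent. Whenever the class means span the subspace, and the corruption ratio $\eta$ avoids a few short intervals, one-pass training takes polynomial time and generates the clean classes within total variation $\eta+o(1)$. On some of these distributions, clean training needs time $e^{\Omega(d)}$ to bring the error below $0.9$, with or without the label dropout of classifier-free guidance. The reason is that mislabeled examples skew each class along the directions that separate the classes, and only the nonlinear part of the network can fit skewness. The separation carries over to downstream personalization, even when the pre-training data is a plain Gaussian mixture. We also compute the corruption ratio at which features emerge fastest, and find that it is slight.

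## 1 Introduction

Diffusion models [2] are pre-trained on data–condition pairs, some of which are mismatched. Chen et al. [1] measured the effect of such mismatches by training more than fifty models on deliberately corrupted data. Flipping a few percent of the labels improved the generated images. The improvement survived downstream personalization, and it faded at larger corruption ratios.

Their analysis treats a Gaussian mixture, a linear denoiser, and Gaussian noise on the label embedding. In that model corruption compensates for the error of a finite sample, and clean training becomes exact as the sample grows. This leaves three questions open. Can wrong labels help when data is unlimited? Why should they help on a different task? And why should the best ratio be small but positive?

We answer these questions in a model where features have to be learned: **wrong labels can supply a gradient for feature learning that correct labels do not supply.** Our findings are as follows.

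- **Clean labels can stall training for exponential time.** We give a distribution on which the network cannot learn the shape of the classes, even with label dropout (Theorem 1).
- **Slight corruption removes the obstruction for every distribution in the model.** If the class means span the non-Gaussian subspace, then for most corruption ratios one-pass training succeeds in polynomial time, whatever the shapes of the classes (Theorem 2).
- **The separation transfers downstream**, including from pre-training data that clean training fits perfectly (Theorem 3).
- **The fastest ratio is slight.** For two symmetric classes at distance $D$, features emerge fastest when the fraction $\vartheta$ of wrong labels satisfies $\vartheta(1-\vartheta)=2/(12+D^2)$ (Theorem 4).

A learner can always flip clean labels itself. Any benefit of corruption must therefore concern how the model is trained, and our lower bounds are of this kind.

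## 2 Preliminary

**Data Distribution.** There are $K$ classes with weights $p_k$. Let $U\in\mathbb R^{d\times r}$ be unknown with orthonormal columns, where $r$ is fixed and $d\ge 2r$. Class $k$ has density
$$P_k(x)=\varphi(x-Ua_k)\,h_k(U^\top x),$$
where $\varphi$ is the standard Gaussian density. The case $h_k\equiv1$ is a Gaussian mixture as in [1].

We call the data *$\Lambda$-regular* if $d,K,|a_k|\le\Lambda$, if $1/\Lambda\le h_k\le\Lambda$, and if $h_k$ has continuous partial derivatives up to order $r+4$ bounded by $\Lambda$. The parameter $\Lambda$ can always be enlarged. We write $\mathrm{poly}$ for $\Lambda^{C}$, with $C$ depending only on $r$.

**Condition Corruption.** With probability $\eta$, a label $j$ is redrawn from row $j$ of a stochastic matrix $N$ that preserves the class weights. *Symmetric flipping* is the case $N_{jk}=p_k$. The examples with observed label $y^c=k$ then have law
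$$P^c_k=(1-\eta)P_k+\eta P_k',\qquad P_k'=\sum_j\frac{p_jN_{jk}}{p_k}P_j .$$
As in classifier-free guidance (CFG) [3], the label is then replaced by $\varnothing$ with probability $p_\varnothing\le1/2$. We put $P^c_\varnothing=\sum_kp_kP_k$.

**Denoising Diffusion Models.** Let $t$ be uniform on $\{\tau,2\tau,\dots,T=M\tau\}$. Let $x_t=e^{-t}x+\sigma_t\epsilon$, with $\sigma_t^2=1-e^{-2t}$ and $\epsilon\sim\mathcal N(0,I)$. The training objective is
$$\mathcal L=\mathbb E\,|\hat\epsilon(x_t,t,y^c)-\epsilon|^2 .$$
Generation uses the unguided DDPM sampler, started from $z_T\sim\mathcal N(0,I)$:
$$z_{t-\tau}=e^{\tau}z_t-2(e^\tau-1)\,\hat\epsilon(z_t,t,k)/\sigma_t+\mathcal N\big(0,(e^{2\tau}-1)I\big).$$
Let $Q_k$ be the law generated for label $k$. We always measure error against the *clean* classes:
$$\mathrm{Err}=\sum_kp_k\,\mathrm{TV}(P_k,Q_k).$$

**Denoising Networks.** We add a nonlinear branch to the per-label linear denoiser of [1]:
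$$\hat\epsilon(x,t,k)=A_t^kx+V_t^k+W\psi_t^k(W^\top x).$$
The *feature layer* $W$ has orthonormal columns and is shared by all labels and times. Its width is $r$ unless stated otherwise. The *output layers* $\theta=(A,V,\psi)$ consist of the linear part and the *heads* $\psi$. We call this the *plain* network.

We also study a *normalized* network, similar in spirit to [21]. Each example is standardized by the exact mean and covariance of $P^c_{y^c}$. The linear part is fixed at its optimum $\sigma_tx$, and generated samples are mapped back.

**Training.** The initial $W_0$ is uniformly random. Round $n$ first fits $\theta$ with $W_n$ fixed, which is a convex least-squares problem. It then takes the step
$$W_{n+1}=\mathrm{orth}\big(W_n-\alpha_n(I-W_nW_n^\top)\widehat\nabla_W\mathcal L\big),\tag{1}$$
where $\mathrm{orth}$ is the polar factor. After the last round, $\theta$ is fitted once more. The *training time* is $\sum_n\alpha_n$.

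In *one-pass training*, the heads are linear functions plus trigonometric polynomials, fitted by SGD, and (1) uses a minibatch. Each example is used once, so there is no training set to overfit. In *exact training*, the fit is over all heads and the gradient is exact.

## 3 Understanding What a Wrong Label Teaches

The linear part of the network fits the mean and covariance of each label. What remains to drive $W$ is the non-Gaussianity of the projected data $W^\top x$. For a random $W$ this can be exponentially small, both within each class and in the pooled data.

Corruption changes this because a mixture of two Gaussians is not Gaussian. Along one direction, suppose a class has mean $a$ and variance $1$, the pooled data has mean $0$ and variance $1+S$, and neither is skewed. After symmetric flipping, the class has third cumulant
$$-\eta(1-\eta)\,a\,\big(3S+(1-2\eta)a^2\big).\tag{2}$$
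This vanishes at $\eta=0$ and $\eta=1$, but not at slight corruption. It appears along the directions in which the class means differ, and no linear denoiser can absorb it.

Label dropout does not have this effect. The label $\varnothing$ tells the network which examples are pooled, so the network sees the two laws separately and never their mixture.

## 4 Theoretical Analysis

We state the results here and prove them in Appendix A.

### 4.1 Training Time: Clean vs. Corrupted Conditions

**The ripple mixture.** Take $r=1$, $U=v$ and $\omega=\sqrt d$. Fix a smooth, even, positive, $2\pi$-periodic function $R$ with mean $1$ that puts $99\%$ of its mass on $\mathcal I=[-\pi/100,\pi/100]+2\pi\mathbb Z$. The means $a_k$ are the points of $(2\pi/\omega)\mathbb Z\cap[-\omega,\omega]$, with $p_k\propto e^{-a_k^2/2}$. In class $k$, the variable $\xi=v\cdot x-a_k$ has density proportional to
$$\varphi(\xi)\,\big(R(\omega\xi)+b_0\cos\xi\big).$$
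Here $b_0$ is the exponentially small number that makes the variance exactly $1$. Each class thus consists of many thin clusters along $v$. The mixture is $O(d^{5/2})$-regular.

A *descent run* is any sequence $(W_n,\theta_n)$ whose initial loss is at most that of the best linear denoiser, and which satisfies
$$\|W_{n+1}-W_n\|_F\le\tfrac18,\qquad \mathcal L(W_{n+1},\theta_{n+1})\le\mathcal L(W_n,\theta_n)-\frac{\|W_{n+1}-W_n\|_F^2}{8\alpha_n}.$$
This definition places no restriction on the architecture of the heads.

**Theorem 1 (Clean conditions).** *There is $c>0$ such that the following holds for large $d$. Consider the ripple mixture with $\eta=0$ and any $p_\varnothing\le1/2$, on any grid with $\tau\le1/d$, $T\ge\log d$ and $M\le e^{cd}$.*

*(a) Take the plain network of any width up to $d/64$. With probability $1-e^{-cd}$, every descent run of training time at most $e^{cd}$ ends with $\mathrm{Err}\ge0.9$.*

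*(b) Take the normalized network, and run (1) on fresh minibatches with at most $e^{cd}$ examples in total. Before each batch, the differentiable heads, the step size and the batch size may be chosen in any way, even with knowledge of $v$. With probability $1-e^{-cd}$, every choice of final heads gives $\mathrm{Err}\ge0.9$.*

*(c) Take any learner, of any architecture, that models the normalized data using at most $e^{cd}$ statistical queries to it. A query asks for the expectation of a $[-1,1]$-valued function of the example and its label, and is answered with adversarial error $e^{-cd}$. For uniformly random $v$, $\mathbb E\,\mathrm{Err}\ge0.9$.*

For the positive result, let $\Delta_k=\mathbb E_{P_k'}[U^\top x]-\mathbb E_{P_k}[U^\top x]$. We assume
$$\sum_kp_k\Delta_k\Delta_k^\top\succeq I/\Lambda .\tag{3}$$
Under symmetric flipping, the left side is the covariance of the class means. Condition (3) then says that the means span the subspace.

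**Theorem 2 (Corrupted conditions).** *Take the plain network, or the normalized network if $r=1$.*

*(a) For any $\Lambda$-regular data and any $N$ satisfying (3), there is a set $\mathcal E$ of at most $3r$ real numbers with the following property. If $\mathrm{dist}(\eta,\mathcal E)\ge1/\Lambda$, then one-pass training with $\mathrm{poly}$ examples and arithmetic operations achieves*
$$\mathrm{Err}\le\eta+1/\Lambda$$
*with probability at least $1-1/\Lambda$. The grid and all hyperparameters depend only on $\Lambda$ and $r$.*

*(b) For the ripple mixture with symmetric flipping, this conclusion holds for every $\eta\in[1/\Lambda,1/2]$. If $\Lambda=d^{O(1)}$, training time $O(\eta^{-2}d^2\log d)$ suffices with probability $0.99$.*

The two theorems apply to the same algorithms. One-pass training of the normalized network falls under Theorem 1(b). Exact training of the plain network with small steps falls under Theorem 1(a), and the proof of Theorem 2 covers it too.

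So on the ripple mixture, redrawing $1\%$ of the labels lowers the error reached in polynomial time from at least $0.9$ to at most $0.01+o(1)$. In general, Theorem 2(a) says that training can be slow only near $3r$ exceptional ratios. Theorem 1 says that zero can be one of them.

### 4.2 Downstream Personalization: Clean vs. Corrupted Conditions

A downstream task is a new law $P_{\rm new}$ with the same subspace $U$. The *Gaussian version* of the ripple mixture keeps its means and weights but sets $R\equiv1$. A linear denoiser already represents each of its classes exactly.

**Theorem 3.** *(a) Pre-train as in Theorem 2, or on the Gaussian version with symmetric flipping and $\eta\in[1/\Lambda,1/2]$, and freeze $W$. For any $\Lambda$-regular $P_{\rm new}$, fitting the output layers on $\mathrm{poly}$ examples generates $P_{\rm new}$ within total variation $1/\Lambda$, with probability at least $1-2/\Lambda$.*

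*(b) Let $P_{\rm new}$ be the class of the ripple mixture with mean zero. Pre-train with $\eta=0$ on the ripple mixture or its Gaussian version, and then fine-tune all parameters on $P_{\rm new}$. Suppose both stages are as in Theorem 1(a), or both are as in Theorem 1(b). Then the total variation error is at least $0.9$ with probability $1-e^{-cd}$.*

A model can therefore fit its clean pre-training classes perfectly while learning no useful feature. The bias $\eta$ of corrupted pre-training, on the other hand, is not inherited downstream.

## 5 Choosing the Corruption Ratio

For $r=1$, the time needed to leave the initial plateau can be computed exactly. Let $\gamma_k$ be the standardized skewness of $v\cdot x$ under $P_k^c$, and let $\bar\gamma^2(\eta)=\mathbb E\,\gamma_{y^c}^2$.

**Theorem 4.** *Fix $\eta$, the grid and the class laws along $v$, and let $d\to\infty$. Train the normalized network by exact training in the gradient-flow limit. For every small enough $q_1>0$, the time $T_{\rm esc}$ at which $|W^\top v|$ reaches $q_1$ satisfies*
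$$\frac{T_{\rm esc}}{d^2}\ \xrightarrow{\ \mathrm{law}\ }\ \frac{1}{12\,\mathbb E_t[\sigma_t^2e^{-6t}]\;\bar\gamma^2(\eta)\;g^4},\qquad g\sim\mathcal N(0,1).$$
*The limit is $+\infty$ if $\bar\gamma(\eta)=0$.*

*In particular, take two equally likely symmetric classes with unit variance and means at distance $D>0$, under symmetric flipping. The limit is infinite at $\eta=0$ and $\eta=1$. It is smallest when the fraction $\vartheta=\eta/2$ of wrong labels satisfies*
$$\vartheta(1-\vartheta)=\frac{2}{12+D^2}.$$

For $D=8$ this gives $\vartheta\approx2.7\%$. A few distant outliers make a class highly skewed. A larger number mainly raises its variance, which the normalization absorbs. Slight corruption is thus best for speed even before its bias is counted, and the optimum involves no sample size.

## 6 Related Work

**Feature Learning in Diffusion Models.** The closest work is by Bardone, Merger and Goldt [5], who build on [6, 7]. They observe that DMs learn means and covariances first. For an unconditional rank-one denoiser with a fixed activation, and under a sign condition on the gradient, they show that online SGD needs about $d^{k-1}$ samples, where $k$ is an information exponent. They also show that a correlated covariance spike speeds up learning. In our network such a spike is absorbed by the linear part, and the useful signal is created by the labels. Wang [14] studies the resources a denoiser needs to find a hidden non-Gaussian component.

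**Hidden Subspaces.** Our data model is that of non-Gaussian component analysis [10]. Goyal and Shetty [9] use the fact that rotating a projection toward Gaussian directions amounts to adding noise. Bietti, Bruna and Pillaud-Vivien [8] fit heads faster than features and track principal angles in Gaussian regression. Lemmas 5 and 7 adapt these two ideas.

Each ripple class is a variant of the Gaussian pancakes of [11, 12], whose scores are hard to estimate [13]. The proof of Theorem 1(c) is the standard correlation argument for that family. Lower bounds for multi-index SGD that do not go through statistical queries appear in [23].

**Learning with Noise.** Na et al. [15] describe the corrupted score as a mixture of clean scores, in order to remove the corruption. In supervised learning, label noise has been studied as a regularizer [16, 17] and as a way to encourage complex features [18]. The suppression of one feature by an easier one is known as gradient starvation [20]. Cornacchia, Mikulincer and Mossel [19] show that randomly shifting the input distribution makes low-dimensional functions easy to learn. Theorem 2(a) is a smoothed analysis in that spirit, but it perturbs only the labels, which a practitioner controls. We know of no earlier exponential speedup of diffusion training from label corruption.

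## 7 Conclusion and Limitation

Slight label corruption turns differences between classes into skewness within each class, and this skewness trains the features of a DM. The resulting speedup can be exponential, needs no overfitting, and is not reproduced by label dropout.

The results have several limitations.

- The data is isotropic Gaussian outside a subspace of fixed dimension, which the class means must span. The polynomials in Theorem 2 are large.
- The output layers are trained faster than the features. The lower bounds assume that the linear part has been fitted first or the data normalized, so they do not cover a learner that copies the class means into $W$.
- We treat label flips and unguided sampling, and not the embedding perturbation of [1].
- We ran no experiments, and do not claim that this mechanism accounts for the gains measured on images.

## Appendix A: Derivations and Proofs

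### A.1 Preliminaries

The constants $c,C>0$ may change from line to line. Outside Section A.6 they depend only on $r$ and $R$. The letter $g$ denotes a standard Gaussian. For the normalized network, $x$ denotes the standardized example. We write $\epsilon^*=-\sigma_t\nabla\log(\text{density of }x_t)$ for the Bayes denoiser, given $t$ and the label.

We use the following sampling guarantee.

**DDPM bound** ([4, Theorem 2]). *Let $P$ have second moment $\mathfrak m^2$. Suppose the scores of its forward process are $L$-Lipschitz for all $t\ge0$, with $L\ge1$ and $\tau\lesssim1/L$. If the estimated score has $L^2$ error at most $\delta$ at every grid time, then the generated law $Q$ satisfies*
$$\mathrm{TV}(P,Q)\lesssim\sqrt{\mathrm{KL}(P\,\|\,\mathcal N(0,I))}\,e^{-T}+(L\sqrt{d\tau}+L\mathfrak m\tau+\delta)\sqrt T .$$

**Lemma 1 (Regularity).** *Fix $t$ and a label. Let $u=W^\top x_t$, and let $z$ be the coordinates of $x_t$ orthogonal to $W$.*

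*(a) The score of $x_t$ is $\mathrm{poly}$-Lipschitz, and $x_t$ is $\mathrm{poly}$-sub-Gaussian. For any width, $\mathrm{Cov}(z\mid u)\succeq I/\mathrm{poly}$.*

*(b) For width $r$, there are optimal output layers with $\|A\|,|V|\le\mathrm{poly}$ and $\psi(u)=A'u+F(u)$. Here $\|A'\|\le\mathrm{poly}$, and $F$ and its derivatives up to order $r+3$ are bounded by $\mathrm{poly}$.*

*Proof.* Each $P_k$ is within a factor $\Lambda$ of a unit Gaussian. This gives the tail bound and $I/\Lambda\preceq\mathrm{Cov}(P^c_k)\preceq\mathrm{poly}\cdot I$.

For both networks, $x$ therefore has density $\mathcal N(0,C_0)\,H$ with $\|C_0^{\pm1}\|\le\mathrm{poly}$. The factor $H$ is a positive combination of terms $e^{\text{linear}}h_j(\text{affine})$, so $\|\nabla^iH\|\le\mathrm{poly}\cdot H$ for $i\le r+4$. A Gaussian conditional expectation averages translates of $H$, and so preserves these bounds. Hence $x_t$ has a density $\mathcal N(0,C_t)H_t$ of the same kind, and its log-density has Hessian bounded by $\mathrm{poly}$. The Cramér–Rao inequality for the law of $z$ given $u$ completes (a).

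Under $\mathcal N(0,C_t)$, write $x_t=C'u+x'$ with $x'$ independent of $u$. Under the true law,
$$f(u):=\mathbb E[\nabla\log H_t\mid u]=\frac{\mathbb E_{x'}\nabla H_t(C'u+x')}{\mathbb E_{x'}H_t(C'u+x')},\qquad\mathbb E[x_t\mid u]=C'u+\mathrm{Cov}(x')f(u).$$
The second identity is Gaussian integration by parts. The function $f$ and its derivatives up to order $r+3$ are bounded by $\mathrm{poly}$.

Orthogonally to $W$, the optimal plain network is the best affine denoiser, whose coefficients are at most $\mathrm{poly}$. Along $W$, it is the regression of $W^\top\epsilon^*$ on $z$ and on all functions of $u$. The coefficient $A''$ of $z$ comes from regressing on $z-\mathbb E[z|u]$, so $\|A''\|\le\mathrm{poly}$ by (a). The head is then $\mathbb E[W^\top\epsilon^*-A''z\mid u]$. For the normalized network, the head is $\mathbb E[W^\top\epsilon^*\mid u]-\sigma_tu$. Both are linear in $(u,f(u))$. ∎

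### A.2 The Loss as a Function of the Feature Layer

Fix $t$ and a label. The variable $\zeta=U^\top x_t$ is independent of the other coordinates of $x_t$, which are standard Gaussian. Let $\nu$ and $\Sigma$ be its density and covariance, and let a bar denote centering. Then
$$\epsilon^*=\ell+Us(\zeta),\qquad\ell=\sigma_t\,\mathrm{Cov}(x_t)^{-1}\bar x_t,\qquad s=-\sigma_t\big(\nabla\log\nu+\Sigma^{-1}\bar\zeta\big).$$
For a polynomial $f$, integration by parts gives
$$\mathbb E[s\,f(\zeta)]=\sigma_t\big(\mathbb E\nabla f-\Sigma^{-1}\mathbb E[\bar\zeta f]\big).\tag{4}$$
So $s$ is orthogonal to all affine functions of $x_t$, and $\ell$ is the best affine denoiser. Every unit component of $s$ has second moment at most $1$, because the same holds for $\epsilon^*$.

From now on, the $L^2$ norm $\|\cdot\|$ also averages over $t$ and $y^c$. Let $\mathcal L_{\rm lin}$ be the loss of $\ell$, let $\mathcal L^*(W)=\inf_\theta\mathcal L(W,\theta)$, and define the *gain*
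$$G(W)=\mathcal L_{\rm lin}-\mathcal L^*(W).$$
For each $t$ and label, let $\Pi_W$ be the orthogonal projection onto the scalar functions of the form $\text{affine}(x_t)+\psi(W^\top x_t)$. For the normalized network, omit the affine term.

Choose principal bases $(u_i)$ of $\mathrm{span}\,U$ and $(w_i)$ of $\mathrm{span}\,W$. For $i\le r$,
$$w_i=\cos\beta_i\,u_i+\sin\beta_i\,n_i,$$
where the $n_i$ are orthonormal and orthogonal to $U$. Any further $w_i$ are orthogonal to $U$. Write $\zeta_i$ and $s_i$ for coordinates in the basis $(u_i)$.

For a scalar variable, define $J=\mathbb E\big(p'(\tilde u)/p(\tilde u)+\tilde u\big)^2$, where $\tilde u$ is the standardized variable and $p$ is its density.

**Lemma 2.** *We have $G(W)=\sum_{i\le r}\cos^2\beta_i\,\|\Pi_Ws_i\|^2$. If $r=1$, $q=\cos\beta_1\in(0,1)$ and $u=w_1\cdot x_t$, then for each $t$ and label,*
$$q^2\,\mathbb E\big(\mathbb E[s|u]\big)^2=\sigma_t^2\,\frac{\mathrm{Var}\,u}{\Sigma^2}\,J(u).\tag{5}$$

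*Proof.* We approximate $Us$ by $\hat\epsilon-\ell$. Orthogonally to $W$ only affine functions are available, and they gain nothing. Along $w_i$ the target is $\cos\beta_i\,s_i$ for $i\le r$ and zero otherwise, and the available functions form the range of $\Pi_W$. This gives the formula for $G$.

For (5), write $u=q\zeta+\sqrt{1-q^2}\,g$, and let $S_u$ be its score. Then
$$S_u=\mathbb E[\nu'/\nu\mid u]/q=-\mathbb E[g|u]/\sqrt{1-q^2}.$$
Hence $q\,\mathbb E[\bar\zeta|u]=\bar u+(1-q^2)S_u$. Since $\mathrm{Var}\,u=q^2\Sigma+1-q^2$,
$$q\,\mathbb E[s|u]=-\sigma_t\frac{\mathrm{Var}\,u}{\Sigma}\Big(S_u+\frac{\bar u}{\mathrm{Var}\,u}\Big).$$
Squaring and taking expectations gives (5). ∎

### A.3 Training Time: Clean Conditions

Let $f\ge0$ be $2\pi$-periodic with mean $1$. Its Fourier coefficients are bounded by $1$, and $\mathbb Ee^{ij\lambda g}=e^{-j^2\lambda^2/2}$. So for $\lambda\ge\sqrt d/2$ and all $m$,
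$$|\mathbb Ef(m+\lambda g)-1|+|\partial_m\mathbb Ef(m+\lambda g)|\le e^{-cd}.\tag{6}$$
Likewise, $\mathbb E[(g^2-1)\cos\lambda g]=-\lambda^2e^{-\lambda^2/2}$ gives $b_0=\sqrt e\,\mathbb E[(g^2-1)R(\omega g)]$ and $|b_0|\le e^{-cd}$.

Let $\mathcal R_\lambda$ be the law with density proportional to $\varphi(\xi)R(\lambda\xi)$. Lemmas 3 and 4 concern the ripple mixture with $\eta=0$, and they also hold when $R\equiv1$.

**Lemma 3.** *For every label, including $\varnothing$, the variance of $v\cdot x$ lies in $[1,3]$. Its standardized law is within total variation $e^{-cd}$ of $\mathcal R_\lambda$, for some $\lambda\in\{\omega,\sqrt2\omega\}$.*

*Proof.* For a class this follows from $|b_0|\le e^{-cd}$.

For $\varnothing$, note that $\omega a_k\in2\pi\mathbb Z$. The density of $v\cdot x$ is therefore $R(\omega z)\sum_kp_k\varphi(z-a_k)$, up to $L^1$ error $e^{-cd}$. Extending the sum to the whole lattice costs another $e^{-cd}$. By Poisson summation, the extended sum is the $\mathcal N(0,2)$ density times $1\pm e^{-cd}$.

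So $v\cdot x/\sqrt2$ is $e^{-cd}$-close to $\mathcal R_{\sqrt2\omega}$. Both laws have bounded fourth moments, which gives $\mathrm{Var}(v\cdot x)=2\pm e^{-cd}$. Finally, rescaling $\mathcal R_{\sqrt2\omega}$ by $1\pm e^{-cd}$ moves it by at most $C\omega e^{-cd}$ in total variation. ∎

**Lemma 4 (Flat region).** *For any width, $|W^\top v|\le1/2$ implies $G(W)\le e^{-cd}$.*

*Proof.* Fix $t$ and a label, and let $u=w_1\cdot x_t$. Its standardization is $\tilde u=\rho\xi+\sqrt{1-\rho^2}\,g$, where $\xi$ is the standardized $v\cdot x$ and $\rho^2\le1/2$.

If $\xi\sim\mathcal R_\lambda$, the density of $\tilde u$ is proportional to $\varphi(\tilde u)\,\mathbb ER(\lambda\rho\tilde u+\lambda\sqrt{1-\rho^2}\,g)$. Changing the law of $\xi$ changes this density and its derivative by at most $C$ times the total variation distance. By (6) and Lemma 3, the true density $p$ therefore satisfies $|p-\varphi|+|p'-\varphi'|\le\delta:=e^{-cd}$ everywhere.

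Where $\varphi\ge\sqrt\delta$, this gives $|p'/p+\tilde u|\le2\sqrt\delta(1+|\tilde u|)$. Elsewhere $|\tilde u|\ge c\sqrt d$, which has probability at most $e^{-cd}$. The score $p'/p$ has bounded fourth moment, being a conditional expectation of $-g/\sqrt{1-\rho^2}$. Cauchy–Schwarz now gives $J(u)\le e^{-cd}$.

It remains to account for the affine part of $\Pi_W$. Let $f=b\cdot\bar z+\psi(W^\top x_t)$, with $z$ as in Lemma 1. That lemma gives $|b|\le\mathrm{poly}\,\|f\|$, and hence $\|\psi\|\le\mathrm{poly}\,\|f\|$. Also
$$\langle s,f\rangle=\langle\mathbb E[s|W^\top x_t],\psi\rangle=\langle\mathbb E[s|u],\psi\rangle .$$
Thus $\|\Pi_Ws\|\le d^{C}\|\mathbb E[s|u]\|$, and Lemma 2 finishes the proof. ∎

**The linear sampler.** A class has mean $\mu=a_kv$ and covariance $I$. With $\hat\epsilon=\ell$, the sampler reads
$$z_{t-\tau}-e^{-(t-\tau)}\mu=(2-e^\tau)(z_t-e^{-t}\mu)+\mathcal N\big(0,(e^{2\tau}-1)I\big).$$
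So $z_t\sim\mathcal N(e^{-t}\mu+m_t,\varsigma_tI)$, where
$$|m_t|\le e^{-T}|\mu|\le1,\qquad1\le\varsigma_t\le\frac{1+e^\tau}{3-e^\tau}=1+O(1/d).$$
The density of $z_t$ relative to $\mathcal N(e^{-t}\mu,I)$ has second moment
$$(\varsigma_t(2-\varsigma_t))^{-d/2}\,e^{|m_t|^2/(2-\varsigma_t)}\le C.\tag{7}$$

Let $E=\{x:\omega\,v\cdot x\in\mathcal I\}$. By (6), $P_k(E)\ge0.99-o(1)$. Also by (6), $E$ has probability at most $0.01+o(1)$ whenever $v\cdot x$ has an independent Gaussian summand of variance at least $3/4$.

**Proof of Theorem 1(a).** By concentration on the sphere, $|W_0^\top v|\le1/4$ with probability $1-e^{-cd}$. We use only $|W_0^\top v|\le0.3$.

If $|W_n^\top v|\le1/2$, summing the descent inequality and applying Cauchy–Schwarz gives
$$\|W_n-W_0\|_F^2\le8\,G(W_n)\sum_{j<n}\alpha_j\le e^{-cd}.$$
Here we used Lemma 4 and took the constant in the theorem small enough. The next step has length at most $1/8$, so $|W_{n+1}^\top v|\le1/2$. By induction, both bounds hold throughout the run.

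Let $F=\hat\epsilon-\ell$ at the end of the run. Then
$$0\ge\mathcal L-\mathcal L_{\rm lin}=\|F\|^2-2\langle F,Us\rangle\ge\|F\|^2-2\|F\|\sqrt G .$$
Hence $\|F\|\le e^{-cd}$.

The one-step kernels of the trained and linear samplers at $z$ differ by at most $C|F(z)|$ in total variation. The two output laws thus differ by at most $C\sum_t\mathbb E|F(z_t)|$, with $z_t$ drawn from the linear sampler. The density of $x_t$ in a class is at least a constant times that of $\mathcal N(e^{-t}\mu,I)$. By (7) and Cauchy–Schwarz, the difference averaged over classes is at most $CM\|F\|=o(1)$. Testing on $E$ gives $\mathrm{Err}\ge0.98-o(1)$. ∎

*Exact training is a descent run.* By Lemma 1, at the optimal output layers the loss has first and second derivatives in $W$ bounded by some $L\le\mathrm{poly}$. With projected gradient $Z$, step (1) equals $W-\alpha Z+O(\alpha^2\|Z\|_F^2)$. For $\alpha\le c/L$, it moves $W$ by at most $2\alpha\|Z\|_F\le1/8$ and lowers the loss by at least $\alpha\|Z\|_F^2/2$. Refitting lowers it further.

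**Proof of Theorem 1(b).** Let $n$ bound the number of examples. By Lemma 3, at a cost $ne^{-cd}$ in probability, we may assume that each example, given its label, has density proportional to $\varphi(x)R(\lambda\,v\cdot x)$.

Consider one step from a unit vector $w$ with $q=w\cdot v$ and $|q|\le1/2$. Write $v=qw+\sqrt{1-q^2}\,v'$, with $v'$ a unit vector orthogonal to $w$. Condition on the past and, for each of the $m$ examples in the batch, on the label, the time, $w\cdot x_i$ and $w\cdot\epsilon_i$.

The loss of one example is
$$|\sigma_tx_t-\epsilon|^2+2\psi(w\cdot x_t)\,w\cdot(\sigma_tx_t-\epsilon)+|w|^2\psi(w\cdot x_t)^2 .$$
So the step is $Z=\sum_i(\lambda_ix_i^\perp+\lambda_i'\epsilon_i^\perp)$, where $\perp$ denotes projection orthogonal to $w$, and the coefficients are fixed by the conditioning.

Put $a^2=\sum_i(\lambda_i^2+\lambda_i'^2)$ and $z=v'\cdot Z$. Then $|Z|^2=z^2+a^2X$, with $X\sim\chi^2_{d-2}$ independent of $z$.

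Conditionally, $v'\cdot x_i$ has density proportional to $\varphi(\xi)R(m_i+\lambda\sqrt{1-q^2}\,\xi)$ for some $m_i$. Exponential tilting only shifts the phase of $R$. So (6) gives, for all real $y$,
$$\mathbb Ee^{yz}\le(1+\delta)^me^{a^2y^2/2},\qquad\delta=e^{-cd}.$$

Let $Y=e^{dq^2/8}$, $b=a^2d/4$ and $\rho=b/(1+b)$. On the event $X\ge d/2$, the new overlap satisfies
$$q_+^2\le\frac{(q+\sqrt{1-q^2}\,z)^2}{1+2b}.$$
Using $e^{y^2/2}=\mathbb E_ge^{gy}$ and integrating first over $z$, we obtain
$$(1+\delta)^{-m}\,\mathbb E[Y_+;X\ge d/2]\le\sqrt{1+\rho}\;Y^{1-\rho}\le(1-\rho)Y+\rho\sqrt e\le Y+2 .$$

Initially $\mathbb EY\le2$. Stop the process when $|q|>1/2$, at which point $Y>e^{d/32}$. There are at most $n$ steps, so it stops with probability at most
$$(1+\delta)^n(2+2n)e^{-d/32}+n\,\mathbb P(\chi^2_{d-2}<d/2)\le e^{-cd}.$$

Finally, whatever the heads, the component of the sampler orthogonal to $w$ is the linear sampler, and it is independent of the component along $w$. So $v\cdot z_0$ has an independent Gaussian summand of variance at least $3/4$. Mapping back only adds $a_kv$. Testing on $E$ completes the proof. ∎

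**Proof of Theorem 1(c).** Let $D_v(x)=R(\lambda\,v\cdot x)/\mathbb ER(\lambda g)-1$, regarded in $L^2(\varphi)$. These functions are uniformly bounded. By (6), $|\langle D_v,D_{v'}\rangle|\le e^{-cd}$ when $|v\cdot v'|\le1/2$. So for independent uniform $v,v'$ and any $|f|\le1$,
$$\mathbb E_v\langle f,D_v\rangle^2\le\big(\mathbb E\langle D_v,D_{v'}\rangle^2\big)^{1/2}\le e^{-cd}.$$

Answer every query as if $x\sim\mathcal N(0,I)$ independently of the label. By Lemma 3, Markov's inequality and a union bound, all these answers are valid except with probability $e^{-cd}$. The output they produce is independent of $v$.

For fixed $x$ with $|x|^2\ge d/2$, the variable $v\cdot x$ has a unimodal density bounded by $C$. Hence $\mathbb P_v(x\in E)\le0.01+O(1/\omega)$. Testing on $E\cap\{|x|^2\ge d/2\}$ in normalized coordinates gives $\mathbb E\,\mathrm{Err}\ge0.98-o(1)$. ∎

### A.4 Training Time: Corrupted Conditions

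The width is now $r$. We measure the distance from $W$ to $U$ by
$$\Phi(W)=\sum_i\tan^2\beta_i=\|(I-UU^\top)W(U^\top W)^{-1}\|_F^2 .$$
The last expression depends only on $\mathrm{span}\,W$. We measure skewness by
$$\kappa=\min_{|\mathbf e|=1}\ \mathbb E_{t,y^c}\ \max_{|b|=1}\ \frac{\sigma_t^2\big(\mathbf e^\top\Sigma^{-1}\mathbb E[\bar\zeta\,(b\cdot\bar\zeta)^2]\big)^2}{9+\mathbb E(b\cdot\bar\zeta)^4},$$
where the inner expectations are conditional on $t$ and $y^c$. By (4) and Cauchy–Schwarz, $\kappa\le1$.

**Lemma 5.** *Suppose $\Phi=\Phi(W)<\infty$.*

*(a) Increasing one angle $\beta_i$ within $[0,\pi/2)$ does not increase any $\|\Pi_Ws_j\|$.*

*(b) $\|\Pi_Ws_i\|^2\ge\kappa/(1+\Phi)^2$ for all $i$.*

*(c) The optimal output layers satisfy $\|\hat\epsilon-\epsilon^*\|^2\le\mathrm{poly}\cdot\Phi$.*

*Proof.* Observing $W^\top x_t$ is equivalent to observing $o_i=\zeta_i+\tan\beta_i\,g_i$ for $i\le r$. Here the $g_i=n_i\cdot x_t$ are standard Gaussians independent of $\zeta$. The remaining coordinates of $x_t$ are independent noise and can be ignored.

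(a) For $\beta_i'>\beta_i$, realize the noise of the rotated model as
$$g_i'=\Big(\tan\beta_i\,g_i+\sqrt{\tan^2\beta_i'-\tan^2\beta_i}\;g''\Big)\Big/\tan\beta_i',$$
with a fresh Gaussian $g''$. Then $o'$ is $o$ plus independent noise. Take any predictor $\text{affine}(\zeta,g')+\psi(o')$ of $s_j(\zeta)$, and average it over $g''$. The result has the form $\text{affine}(\zeta,g)+\tilde\psi(o)$, and its error is no larger by Jensen's inequality. The same argument works without the affine term.

(b) The function $f=(b\cdot\bar o)^2$ lies in the range of $\Pi_W$. By (4),
$$\mathbb E[sf]=-\sigma_t\Sigma^{-1}\mathbb E[\bar\zeta(b\cdot\bar\zeta)^2].$$
With $\mu_4=\mathbb E(b\cdot\bar\zeta)^4$, we have $\mathbb Ef^2\le\mu_4+6\sqrt{\mu_4}\,\Phi+3\Phi^2\le(9+\mu_4)(1+\Phi)^2$. Apply Cauchy–Schwarz with the best $b$ for each $t$ and label, and average.

(c) By Lemma 2, the error equals
$$\sum_i\sin^2\beta_i\|\Pi_Ws_i\|^2+\sum_i\|s_i-\Pi_Ws_i\|^2\le\Phi+\|s(\zeta)-s(o)\|^2 .$$
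By Lemma 1, $s$ is $\mathrm{poly}$-Lipschitz, and $\mathbb E|o-\zeta|^2=\Phi$. ∎

**Lemma 6 (Corruption creates skewness).** *In the setting of Theorem 2(a), there is a set $\mathcal E$ of at most $3r$ reals such that $\mathrm{dist}(\eta,\mathcal E)\ge1/\Lambda$ implies $\kappa\ge1/(T\,\mathrm{poly})$, provided $T\ge C\log\Lambda$ and $\tau\le1/2$.*

*Proof.* Let $b_k=\Delta_k/|\Delta_k|$, or any unit vector if $\Delta_k=0$. For $z=U^\top x$ under $P_k^c$, before any normalization, put
$$c_k(\eta)=\mathbb E[\bar z\,(b_k\cdot\bar z)^2]\in\mathbb R^r .$$
All raw moments of $z$ are affine in $\eta$, and its mean $\mu$ has slope $\Delta_k$. When $c_k$ is expanded in raw moments, the only product of three of them is $2\mu(b_k\cdot\mu)^2$. So $c_k$ is a polynomial of degree at most three in $\eta$, with cubic coefficient $2|\Delta_k|^2\Delta_k$. This coefficient does not depend on the shapes of the classes.

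Let $\Gamma(\eta)=\sum_kp_kc_kc_k^\top$. For a unit vector $\mathbf e$, Jensen's inequality and (3) give
$$\sum_kp_k|\Delta_k|^4(\Delta_k\cdot\mathbf e)^2\ge\sum_kp_k(\Delta_k\cdot\mathbf e)^6\ge\Lambda^{-3}.$$
Thus $\det\Gamma$ has degree $6r$ and leading coefficient at least $\Lambda^{-3r}$. It is nonnegative on $\mathbb R$, so its real roots have even multiplicity, and its other roots come in conjugate pairs. Let $\mathcal E$ be the set of real parts of its roots. Then $|\mathcal E|\le3r$.

If $\mathrm{dist}(\eta,\mathcal E)\ge1/\Lambda$, then $\det\Gamma\ge\Lambda^{-9r}$. Since $\|\Gamma\|\le\mathrm{poly}$, we get $\Gamma\succeq\lambda^2I$ with $\lambda\ge1/\mathrm{poly}$.

For the plain network, third central moments at time $t$ are multiplied by $e^{-3t}$, and $\|\Sigma-I\|\le e^{-2t}\mathrm{poly}$. Choose $1\le t_0\le C\log\Lambda$ such that $|(\Sigma^{-1}-I)c_k|\le\lambda/2$ for all $t\ge t_0$ and all $k$. For these $t$ and every unit $\mathbf e$,
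$$\sum_kp_k(\mathbf e^\top\Sigma^{-1}c_k)^2\ge\lambda^2/4 .$$
The grid times in $[t_0,t_0+1]$ then give $\kappa\ge1/(T\,\mathrm{poly})$.

For the normalized network with $r=1$, we have $\Sigma=1$, and standardization divides $c_k$ by at most $\mathrm{poly}$. The same bound follows. ∎

For $L\ge1$, call a round *$(L,\delta_0)$-accurate* if:

1. $\mathcal L(W_n,\theta_n)\le\mathcal L^*(W_n)+\delta_0$;
2. the map $W\mapsto\mathcal L(W,\theta_n)$ has first and second derivatives bounded by $L$ on $\|W\|_{\rm op}\le2$;
3. the gradient used in (1) has error at most $\delta_0$.

**Lemma 7 (Convergence).** *Let $B=2+\Phi(W_0)$ and $\delta_1\in(0,1]$. Suppose all rounds are $(L,\delta_0)$-accurate with step size $\alpha$, and*
$$\alpha,\ \sqrt{\delta_0}\ \le\ \frac{c\,\kappa\,\delta_1}{B^4L^2}.$$
*Then $\Phi(W_n)\le\delta_1$ whenever $n\alpha\ge C\big(B^2+\log(1/\delta_1)\big)/\kappa$.*

*Proof.* Enlarging $\delta_0$ if necessary, assume $\delta_0>0$. Consider a round with $1+\Phi\le B$. Put $H=\kappa/(1+\Phi)^2$ and $\rho=\sqrt{\delta_0}$.

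Let $W'$ be obtained by rotating $w_i$ so that $\beta_i$ increases by $\rho$. The new angle is below $\pi/2$, since $\rho<B^{-1/2}\le\cos\beta_i$. Lemmas 2 and 5 give
$$\mathcal L^*(W')-\mathcal L^*(W)\ge\big(\cos^2\beta_i-\cos^2(\beta_i+\rho)\big)H\ge\rho H\sin2\beta_i-\rho^2 .$$
For the fitted $\theta$, accuracy and Taylor's theorem give
$$\mathcal L^*(W')\le\mathcal L(W',\theta)\le\mathcal L^*(W)+\delta_0+\rho\,\partial_{\beta_i}\mathcal L(W,\theta)+L\rho^2 .$$
Combining the two inequalities,
$$\partial_{\beta_i}\mathcal L(W,\theta)\ge H\sin2\beta_i-3L\sqrt{\delta_0}.\tag{8}$$

Let $\dot w_i=-\sin\beta_i\,u_i+\cos\beta_i\,n_i$, which is orthogonal to $W$. Consider a perturbation $Z$ with $W^\top Z=0$, and let $z_i$ be its columns in the principal basis. Differentiating $\Phi$ gives
$$D\Phi[Z]=-2\sum_i\frac{u_i\cdot z_i}{\cos^3\beta_i}=2\sum_i\frac{\sin\beta_i}{\cos^3\beta_i}\,\dot w_i\cdot z_i .$$
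For $Z=-(I-WW^\top)\nabla_W\mathcal L$, we have $\dot w_i\cdot z_i=-\partial_{\beta_i}\mathcal L$. So (8) yields
$$D\Phi[Z]\le-4H\Phi+CB^{3/2}L\sqrt{\delta_0}.$$

Within distance $1/(2\sqrt B)$ of $W$ we have $\|(U^\top W)^{-1}\|\le2\sqrt B$. There the first two derivatives of $\Phi$ are at most $CB^2$. The step stays in this ball, and orthonormalization does not change $\Phi$. Including the gradient error, we obtain
$$\Phi_+\le\Phi-4\alpha H\Phi+C\alpha B^2\big(L\sqrt{\delta_0}+\alpha L^2\big)\le\Phi-\alpha\kappa\,\frac{4\Phi-\delta_1}{(1+\Phi)^2}.$$
Consequently $1+\Phi\le B$ is preserved, and so is $\Phi\le\delta_1$ once it holds.

While $\Phi\ge\delta_1/2$, each step lowers $\Phi$ by at least $2\alpha\kappa\Phi/(1+\Phi)^2$, a quantity that is at most $\Phi/2$. The function $\Psi(y)=y^2/2+2y+\log y$ has derivative at least $(1+\Phi)^2/(4\Phi)$ on $[\Phi/2,\Phi]$. So each such step lowers $\Psi(\Phi)$ by at least $\alpha\kappa/2$, which gives the claim. ∎

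**Lemma 8 (One-pass implementation).** *For $\delta_0,\delta'\in(0,1/2)$, an $(L,\delta_0)$-accurate round with $L\le\mathrm{poly}\cdot\log^C(1/\delta_0)$ can be carried out with probability $1-\delta'$. The numbers of fresh examples and operations are polynomial in $\Lambda,M,1/\delta_0,1/\delta'$.*

*Proof.* Take the optimal heads $A'u+F(u)$ of Lemma 1, and let $\varrho=\mathrm{poly}\cdot\log(1/\delta_0)$. Multiply $F$ by a smooth cutoff that equals $1$ on $[-\varrho,\varrho]^r$ and is supported in $(-2\varrho,2\varrho)^r$. Expand the product in a Fourier series of period $4\varrho$. The coefficient of $j\in\mathbb Z^r$ is at most $L_1(1+|j|)^{-r-3}$, with $L_1=(\Lambda\varrho)^C$.

Keep the frequencies $|j|\le CL_1/\delta_0$. The truncation error is uniformly small on the cube, and $u$ has sub-Gaussian tails outside it. So the resulting network has loss at most $\mathcal L^*(W)+\delta_0/2$.

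Restrict $\theta$ to the box given by these coefficient bounds and by the bound $L_1$ on the entries of $A,V,A'$. Every head in the box has first and second derivatives at most $CL_1$. This gives condition 2.

On the box, $\mathcal L$ is convex in polynomially many parameters. The diameter of the box and the second moment of the stochastic gradient are polynomially bounded. Projected SGD with averaging, run for $n$ steps, has expected excess loss at most a constant times the diameter times the root second moment, divided by $\sqrt n$ [22]. Markov's inequality gives condition 1. Chebyshev's inequality for a fresh minibatch gives condition 3. ∎

**Proof of Theorem 2.** (a) Each corrupted class, normalized or not, has second moment and KL divergence from $\mathcal N(0,I)$ at most $\mathrm{poly}$. Its scores are $\mathrm{poly}$-Lipschitz by Lemma 1. Choose $T$ of order $\log\Lambda$, large enough for Lemma 6, and $\tau=1/\mathrm{poly}$, so that the initialization and discretization terms of the DDPM bound total at most $1/(2\Lambda)$.

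The squared score error, maximized over $t$ and averaged over classes, is at most $2M\|\hat\epsilon-\epsilon^*\|^2/\sigma_\tau^2$. Since $\mathrm{TV}(P_k,P_k^c)\le\eta$, Lemma 5(c) gives
$$\mathrm{Err}\le\eta+\frac1{2\Lambda}+\mathrm{poly}\cdot\sqrt{\Phi(W)+\delta_0}.\tag{9}$$
It therefore suffices to reach $\Phi\le\delta_1=1/\mathrm{poly}$.

The span of $W_0$ is that of a Gaussian $d\times r$ matrix $Z$. Each row of $(U^\top Z)^{-1}$ has norm distributed as $1/|g|$, and $\mathbb E\|Z\|_F^2=dr$. So $\Phi(W_0)\le Cd/\delta^3$ with probability $1-\delta$. Take $\delta=1/(2\Lambda)$.

Lemma 6 gives $\kappa\ge1/\mathrm{poly}$. Since $L$ depends only logarithmically on $\delta_0$, Lemma 7 applies with $\alpha,\delta_0=1/\mathrm{poly}$ and $\mathrm{poly}$ rounds. Lemma 8 and a union bound over the rounds finish the proof. For exact training, all rounds are $(\mathrm{poly},0)$-accurate by Lemma 1, so Lemma 8 is not needed.

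(b) We bound $\kappa$ directly. Mix two unskewed laws with weights $1-\eta$ and $\eta$. Suppose the second exceeds the first by $\Delta$ in mean and by $S$ in variance. Expanding the cube shows that the mixture has third cumulant
$$\eta(1-\eta)\big(3\Delta S+(1-2\eta)\Delta^3\big).$$
With $\Delta=-a_k$ this is (2), and here $S=1\pm e^{-cd}$.

The classes with $1\le|a_k|\le2$ have total weight at least $c$. For $\eta\le1/2$, their third cumulants are at least $\eta$ in absolute value, and their variances and fourth moments are bounded. The times $t\in[1,2]$ therefore give $\kappa\ge c\eta^2/T$ for both networks.

The rest of the proof is as in (a). With $\delta$ a small constant we have $B=O(d)$, and Lemma 7 gives the stated training time. ∎

### A.5 Downstream Personalization

**Proof of Theorem 3.** (a) The proof of Theorem 2(b) applies unchanged when $R\equiv1$. So in every case, pre-training ends with $\Phi(W)\le\delta_1$. This is a statement about $W$ and $U$ alone. Lemmas 5(c) and 8, applied to $P_{\rm new}$, then give (9) with $\eta=0$.

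(b) Lemmas 3 and 4 hold for both pre-training distributions and for $P_{\rm new}$. For descent runs, pre-training moves $W$ by at most $e^{-cd}$. Fine-tuning thus starts from $|W^\top v|\le0.3$, and the proof of Theorem 1(a) applies to it. For SGD, the proof of Theorem 1(b) applies to the two stages as a single run. ∎

### A.6 The Fastest Corruption Ratio

**Proof of Theorem 4.** Let $\xi$ be the standardized $v\cdot x$ for a label $k$. Let $J_k(\rho)$ be the value of $J$ for $\rho\xi+\sqrt{1-\rho^2}\,g$. With $q=|W^\top v|$, Lemma 2 gives
$$G(q)=\mathbb E\big[\sigma_t^2J_{y^c}(qe^{-t})\big].$$
Gradient flow on the sphere is $\dot q=(1-q^2)G'(q)$.

We have $J_k(\rho)=\int(\partial_uf)^2f^{-1}\varphi\,du$, where $f$ is the density ratio
$$f(u)=\frac1{\sqrt{1-\rho^2}}\,\mathbb E\exp\frac{2\rho u\xi-\rho^2(u^2+\xi^2)}{2(1-\rho^2)}.$$
The exponent is at most $|\rho|(u^2+\xi^2)/2$, and $\xi$ is sub-Gaussian. For small $|\rho|$, each derivative of $f$ in $(\rho,u)$ is therefore bounded by a polynomial in $u$ times $e^{|\rho|u^2/2}$. Jensen's inequality gives $f\ge e^{-\rho^2(u^2+1)}$. By dominated convergence, $J_k$ is $C^7$ near $0$.

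Since $\xi$ is standardized, Mehler's expansion gives $\partial_uf=\gamma_k\rho^3(u^2-1)/2+O(\rho^4)$. Hence $J_k(\rho)=\gamma_k^2\rho^6/2+O(\rho^7)$, and
$$G'(q)=3\,\mathbb E_t[\sigma_t^2e^{-6t}]\,\bar\gamma^2\,q^5+O(q^6).$$

If $\bar\gamma>0$, then for small $q_1$, as $q_0\to0$,
$$T_{\rm esc}=\int_{q_0}^{q_1}\frac{dq}{(1-q^2)G'(q)}=\frac{1+o(1)}{12\,\mathbb E_t[\sigma_t^2e^{-6t}]\,\bar\gamma^2\,q_0^4}.$$
If $\bar\gamma=0$, then $T_{\rm esc}\ge c\,q_0^{-5}$. The first claim follows because $dq_0^2\to g^2$ in law.

For two classes, put $y=\vartheta(1-\vartheta)$. Each corrupted class has variance $1+yD^2$ and third cumulant $\pm y(1-2\vartheta)D^3$. The pooled law has third cumulant zero. Therefore
$$\bar\gamma^2=(1-p_\varnothing)\,\frac{y^2(1-4y)D^6}{(1+yD^2)^3}.$$
This vanishes at $y=0$ and $y=1/4$, that is, at $\eta=0$ and $\eta=1$. Its logarithmic derivative in $y$ has the sign of $2-(12+D^2)y$. So it is maximized at $y=2/(12+D^2)$. ∎
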